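\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}_T}
\newcommand{\G}{\mathcal{G}_T}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\title{Competing With Linear Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online prediction under square loss against an arbitrary set of strategies whose forecasts are affine in the past outcomes. We prove that the minimax regret is at most an absolute constant times the logarithm of a single Gaussian integral, the Shtarkov integral of the set. For autoregressive strategies, with any coefficient set and unbounded memory, we deduce that worst-case bounded sequences are at most $O(\log^3T)$ times harder than Gaussian data generated by the models themselves. If the models have bounded variance, the converse also holds. The minimax regret is then determined, up to logarithmic factors, by covering numbers and Gaussian widths in a Euclidean space. In contrast, treating the past as arbitrary side information can cost $T^{1/3}$ where the true regret is polylogarithmic.
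\end{abstract}

\section{Introduction}

A time series forecaster is naturally compared with strategies that react to the data, such as autoregressions or Kalman filters. Each outcome then plays two roles. It is the target of the current forecast and an input to all later ones. This makes it hard to say how large a set of strategies is.

Cesa-Bianchi and Lugosi \cite{CL} characterized the minimax regret of static experts under absolute loss by a Rademacher average, and pointed out the lack of such a description for experts that react to the past. Han, Rakhlin and Sridharan \cite{HRS} took up this question, with autoregressive strategies as their first main example. Their complexity measure separates the two roles: one tree supplies the history and another supplies the outcomes. The same separation occurs when the lagged outcomes are handed to an online regression method as side information, a setting whose rates are governed by sequential entropies \cite{RS}. Other work treats particular families, including autoregressions of fixed order \cite{SKF}, ARMA models \cite{AHMS}, linear dynamical systems \cite{HLSZZ,MH}, and logistic models with infinite memory \cite{Agg}. To our knowledge, none of it determines the regret of a general set of autoregressive strategies under square loss.

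We do so here, up to logarithmic factors and for models of bounded variance, by keeping the two roles together. Under logarithmic loss, Shtarkov \cite{Sht} showed that minimax regret is the logarithm of the integral of the maximized likelihood. Our first result is that this integral also bounds the regret under square loss, for every set of affine strategies. It is classical that a Bayesian mixture of Gaussian forecasts can be turned into a square-loss forecast \cite{Vovk}. Shtarkov's density need not be such a mixture, however, and for nonlinear strategies the bound is false.

Universal prediction has a stochastic formulation, where one of the models is correct, and a deterministic one, where the sequence is arbitrary \cite{MF}. Our second result says that for autoregressive models of bounded variance the two are equally hard, up to logarithms. Informally, an adversary can cause regret only by being unpredictable. The unpredictable part of a sequence has no large spectral peaks, and it is fed back into the strategies. Any other input that the adversary adds appears in the loss of the comparator.

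Section~\ref{sec:sht} states the bound for affine strategies. Section~\ref{sec:ar} gives the equivalence with the Gaussian problem and the Euclidean formula. Section~\ref{sec:ex} computes rates and shows that separating history from outcomes loses a polynomial factor. All proofs are in the Appendix.

\section{Minimax Regret and the Shtarkov Integral}\label{sec:sht}

There are $T\ge2$ rounds. In round $t$ the learner forecasts $\hat y_t\in\R^d$, as a measurable function of the past, and then observes $y_t$ in the Euclidean unit ball. A strategy $\pi$ is \emph{affine} if
$$\pi_t(y)=c_t+\sum_{s<t}\theta_{t,s}y_s$$
for some vectors $c_t$ and matrices $\theta_{t,s}$, and \emph{linear} if $c=0$. Its residual is $y-\pi(y)=A_\pi y-c_\pi$, where $A_\pi$ is block lower triangular with identity blocks on the diagonal. For a nonempty set $\Pi$ of strategies, put
$$\Reg(y)=\|y-\hat y\|^2-\inf_{\pi\in\Pi}\|y-\pi(y)\|^2,\qquad \V(\Pi)=\inf_{\hat y}\sup_{y}\Reg(y).$$
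We write $\varphi$ for the standard Gaussian density in any dimension and $L=\log(eT)$. The symbols $\lesssim$, $\gtrsim$ and $C$ stand for absolute constants unless stated otherwise.

\begin{definition}
The Shtarkov integral of $\Pi$ at noise level $\sigma$ is
$$Z_\sigma(\Pi)=(2\pi\sigma^2)^{-dT/2}\int_{\R^{dT}}\sup_{\pi\in\Pi}\exp\Big(-\frac{\|y-\pi(y)\|^2}{2\sigma^2}\Big)\,dy .$$
For linear strategies it does not depend on $\sigma$, and we write $Z(\Pi)$.
\end{definition}

\begin{theorem}\label{thm:sht}
For every dimension $d$, every set $\Pi$ of affine strategies and every $\sigma\ge 2\cdot10^4$,
$$\V(\Pi)\le 2\sigma^2\log Z_\sigma(\Pi).$$
\end{theorem}

The theorem assumes no convexity, stability or bound on the coefficients. We have not optimized the constant. The reverse inequality holds if the integral is restricted to sequences in the unit ball, because every learner defines a probability density $\prod_t\sigma^{-d}\varphi((y_t-\hat y_t)/\sigma)$.

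The proof writes the adversary's sequence as the average of three sequences driven by Gaussian noise, and applies Shtarkov's density to each. The three sequences depend on the best strategy in hindsight, so they carry information about the future. The first-order effects of this dependence cancel in the average. A chain rule for mutual information controls the rest.

\begin{example}[Static experts]
If every $A_\pi$ is the identity, then $Z_\sigma$ is the Wills functional of a rescaling of $\{c_\pi\}$. Its relation to coding and to metric complexity is developed by Mourtada \cite{Mou}.
\end{example}

\begin{example}[Least squares and Kalman filters]
When the covariates are known in advance, the unclipped forecasts of regularized least squares are affine in the past outcomes, for any penalty, shift and kernel. So are those of a time-varying Kalman filter. Theorem~\ref{thm:sht} applies to any collection of these.
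\end{example}

\begin{example}[Nonlinear strategies]
For $s\in\{\pm1\}^T$, let $\pi^s$ forecast $s_t$ if $t\ge2$ and $y_{<t}=s_{<t}$, and $0$ otherwise. Outside a null set all these strategies vanish, so $Z_\sigma=1$. On random signs, every learner has expected regret at least $T-1$.
\end{example}

\section{Competing with Autoregressive Strategies}\label{sec:ar}

From now on $d=1$ and $y_t=0$ for $t\le0$. Any nonempty $\Theta\subset\R^{T-1}$ defines the strategies
$$\pi^\theta_t(y)=\sum_{j\ge1}\theta_jy_{t-j}.$$
We write $\V(\Theta)$ and $Z(\Theta)$ for their value and Shtarkov integral.

\subsection{Arbitrary Sequences and Gaussian Sequences}

Let $P_\theta$ be the law of the process $Y_t=\sum_j\theta_jY_{t-j}+\gamma_t$, with $\gamma_t$ independent $N(0,1)$. The value of the well-specified problem and the largest variance of the models are
$$\G(\Theta)=\inf_{\hat y}\sup_{\theta\in\Theta}\E_{Y\sim P_\theta}\Reg(Y),\qquad \kappa^2=\sup_{\theta\in\Theta}\max_{t\le T}\E_{P_\theta}Y_t^2 .$$

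\begin{theorem}\label{thm:gauss}
For every $\Theta$,
$$\V(\Theta)\lesssim\log Z(\Theta)\lesssim L^3\,(\G(\Theta)+1).$$
If $\kappa<\infty$, then also $\G(\Theta)\lesssim \kappa^2\log(e\kappa T)\,\V(\Theta)+1$.
\end{theorem}

The parameter $\kappa$ enters only because Gaussian samples must be rescaled to fit in $[-1,1]$. No bound on the spectral densities is assumed. Time invariance, on the other hand, is essential.

\begin{example}[Time-varying strategies]
Let $T=2n$ and $U=n^{-1/2}\sum_{s\le n}y_s$. For $v$ in the unit ball of $\R^n$, forecast $0$ in the first $n$ rounds and $Uv$ in the last $n$. Suppose the adversary plays $1/2$ for $n$ rounds and then random signs. The best strategy loses at most $n/2$, so $\V\ge n/2$. Under each of the corresponding Gaussian models, the zero forecast has expected regret at most $2\E\big[|U|\,\|Y_{>n}\|\big]\le2\sqrt{n+1}$.
\end{example}

\subsection{A Euclidean Formula}

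Let $\cH$ be the space of strictly lower triangular $T\times T$ Toeplitz matrices. We identify $h\in\cH$ with its sequence of subdiagonal entries, so that the Frobenius norm is
$$\|h\|_F^2=\sum_{j=1}^{T-1}(T-j)h_j^2 .$$
For $K\subset\cH$, the Gaussian width is $w(K)=\E\sup_{h\in K}\ip{g,h}_F$, where $g$ is standard Gaussian in $\cH$. Let $\cA=\{I-\theta:\theta\in\Theta\}$ be the set of residual filters. Two filters are compared through their ratio:
$$\rho(a,b)=\max\{\|ab^{-1}-I\|_F,\ \|ba^{-1}-I\|_F\},\qquad K_b(r)=\{ba^{-1}-I:\ a\in\cA,\ \rho(a,b)\le r\}.$$

\begin{definition}
Let $N(r)$ be the least number of elements of $\cA$ such that every $a\in\cA$ has $\rho(a,b)\le r$ for one of these elements $b$. Set
$$\Gamma(\Theta)=\inf_{r\ge1}\Big\{r^2+\log N(r)+\sup_{b\in\cA}w(K_b(r))\Big\}.$$
\end{definition}

\begin{theorem}\label{thm:geom}
For every $\Theta$, we have $\log Z\lesssim L^2\Gamma$ and $\Gamma\lesssim L^{7/2}(\min\{\G,\log Z\}+1)$. Consequently, if $\kappa<\infty$,
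$$\frac{\Gamma(\Theta)}{\kappa^2L^{7/2}\log(e\kappa T)}\ \lesssim\ \V(\Theta)+1\ \lesssim\ L^2\,\Gamma(\Theta).$$
\end{theorem}

The combination of global entropy and local width has the same form as in Mourtada's result for Gaussian location families \cite{Mou}. For well-conditioned filters, ratios can be replaced by differences. Let $N_0(r)$ be the covering number of $\Theta$ by Frobenius balls of radius $r$ centered in $\Theta$. Let $w_0(r)$ be the largest width of the intersection of $\Theta$ with such a ball, and put
$$\Gamma_0(\Theta)=\inf_{r\ge1}\{r^2+\log N_0(r)+w_0(r)\}.$$

\begin{corollary}\label{cor:flat}
Suppose $\|a\|_\op,\|a^{-1}\|_\op\le\beta$ for all $a\in\cA$. Then $\kappa\le\beta$, and $\Gamma$ and $\Gamma_0$ agree within a factor $C\beta^5$. In particular, for every subset $\Theta$ of the $\ell_1$ ball of radius $1/2$,
$$L^{-9/2}\,\Gamma_0(\Theta)\lesssim\V(\Theta)+1\lesssim L^2\,\Gamma_0(\Theta).$$
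\end{corollary}

\section{Competing with Nonparametric and Seasonal Filters}\label{sec:ex}

The rates of online nonparametric regression \cite{RS} now hold for autoregression with the ordinary $\ell_2$ entropy of the coefficients in place of sequential entropy.

\begin{corollary}\label{cor:rates}
Fix $\alpha,\beta,\eta_0>0$. Let $\Theta$ satisfy the operator norm bounds of Corollary~\ref{cor:flat} and use only lags $j\le T/2$. Suppose its $\ell_2$ metric entropy at scale $\eta$ is of order $\eta^{-\alpha}$ for $T^{-1/\alpha}\le\eta\le\eta_0$. Then for large $T$, up to logarithmic factors, $\V(\Theta)$ is of order
$$T^{\alpha/(\alpha+2)}\quad\text{if }\alpha\le2,\qquad T^{1-1/\alpha}\quad\text{if }\alpha\ge2.$$
\end{corollary}

The change of geometry can matter a great deal. In the \emph{decoupled game}, the filters in $\Theta$ are applied to a separate input sequence $x\in[-1,1]^T$ rather than to $y$. An analysis that treats the lags as arbitrary side information also bounds the value of that game. The next family forecasts with a combination of seasonal sums of the whole past.

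\begin{lemma}\label{lem:sep}
Let $m\ge4$ be a power of two, $T=m^3$, and
$$\Theta=\{\theta:\ \theta_j=c_{j\bmod m}/T,\ c\in\R^m,\ \|c\|_2\le1\}.$$
Then $\V(\Theta)\lesssim\log^2T$. The decoupled game has value $\gtrsim T^{1/3}$, even for a fixed input known to the learner.
\end{lemma}

Our upper bounds use minimax duality and do not give efficient algorithms. It remains open whether the rate in Corollary~\ref{cor:flat} can be attained in polynomial time for convex $\Theta$. We also do not know the optimal powers of $L$.

\appendix
\section{Proofs}

We begin with a decomposition into three dependent Gaussians. Decompositions of this kind appear in work on Talagrand's convexity problem \cite{Song}, and splitting a stochastic integral into two Gaussians is a known device. We also need control of the conditional laws, so we give the construction. Write $u=\sqrt\varphi$, and let $P$ be the orthogonal projection of $(\R^d)^3$ onto the triples with sum zero.

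\begin{lemma}\label{lem:three}
Let $\eps$ be a centered random vector with finitely many values, all in some ball of radius $1$. Let $0<\lambda\le1/20$ and $\delta=24\lambda$. There is a triple $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ coupled with $\eps$, with each $\gamma_i\sim N(0,I_d)$, such that:
\begin{enumerate}
\item[(i)] $\gamma_1+\gamma_2+\gamma_3=3\lambda\eps$.
\item[(ii)] Given $\eps=z$, the three vectors have a common density $p_z\ge\varphi/3$. The function $w_z=(p_z-\varphi)/u$ satisfies $\|w_z\|_{L^2}\le\delta$ and $\|w_z(\cdot-s)-w_z\|_{L^2}\le\delta\|s\|$ for all $s$.
\item[(iii)] $\gamma=P\xi+\xi'$, where $\xi$ is standard Gaussian and independent of $(\eps,\xi')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B,B'$ be independent Brownian motions, independent of $\eps$, and set $S_s=s\eps+B_s$. Let $M_s$ and $V_s$ be the conditional mean and covariance of $\eps$ given $S_{[0,s]}$. Then $M_0=0$ and $0\preceq V_s\preceq I$. By the filtering equations \cite[Ch.~7--8]{LS}, $\hat B_s=S_s-\int_0^sM$ is a Brownian motion in the filtration of $S$, and $dM=V\,d\hat B$. Therefore
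$$S_1=2\int_0^1\alpha_s\,d\hat B_s,\qquad \alpha_s=\tfrac12\big(I+(1-s)V_s\big)\preceq I .$$
Define
$$X_{1,2}=\int_0^1\alpha\,d\hat B\pm\int_0^1(I-\alpha^2)^{1/2}dB',\qquad X_3=-B_1 .$$
Each is standard Gaussian, the first two by L\'evy's characterization. Their sum is $\eps$, and $X_3$ is independent of $\eps$.

The likelihood ratio of $(S,B')$ given $\eps=z$, relative to its marginal law, depends only on $S_1$. By Jensen's inequality its second moment is
$$\int\frac{\varphi(x-z)^2}{\E\varphi(x-\eps)}\,dx\le\E e^{\|z-\eps\|^2}\le e^4 .$$
Now permute $X_1,X_2,X_3$ uniformly at random. By data processing and convexity, given $\eps=z$ they have a common density $(1+g)\varphi\ge\varphi/3$ with $\|g\|_{L^2(\varphi)}\le e^2$.

Put $\tau=3\lambda$ and $\gamma=\tau X+P\xi+(\frac12-\frac32\tau^2)^{1/2}P\xi''$, with fresh standard Gaussians $\xi,\xi''$. Each $\gamma_i$ is $\tau X_i$ plus independent $N(0,(1-\tau^2)I)$ noise, so it is standard Gaussian. Properties (i) and (iii) hold, and $p_z\ge\varphi/3$.

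Let $g=\sum_{k\ge1}g_k$ be the Hermite expansion by degree. Mehler's formula gives $w_z=\sum_k\tau^kg_ku$. Let $\partial$ be the derivative in a unit direction and $\partial^*$ its adjoint in $L^2(\varphi)$. Then $\partial(g_ku)=\frac12(\partial g_k-\partial^*g_k)u$, which has norm at most $\frac12\sqrt{2k+1}\,\|g_k\|\le\sqrt k\,\|g_k\|$. So both $\|w_z\|$ and $\|\partial w_z\|$ are at most $e^2(\sum_kk\tau^{2k})^{1/2}\le8\tau=\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sht}}]
\emph{Step 1: duality.} For a bounded function $F$ on the unit ball, the minimax theorem gives
$$\min_{\hat y}\sup_y\{\|y-\hat y\|^2+F(y)\}=\sup_p\E_p\big[\|y-\E_py\|^2+F(y)\big],$$
where $p$ ranges over finitely supported laws. Apply this backwards in time, as in \cite{AABR,HRS}. It then suffices to consider a finitely supported random sequence $y$ and a strategy $\pi\in\Pi$ chosen as a function of all of $y$. Put
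$$\mu_t=\E[y_t\mid y_{<t}],\qquad\eps=y-\mu,\qquad \zeta=\mu-\pi(y),\qquad\lambda=1/\sigma .$$
The regret of the forecasts $\mu$ against $\pi$ is $\|\eps\|^2-\|\eps+\zeta\|^2$, so we must show that
\begin{equation}\label{eq:goal}
\tfrac{\lambda^2}{2}\,\E\big[-2\ip{\eps,\zeta}-\|\zeta\|^2\big]\le\log Z_\sigma .
\end{equation}

\emph{Step 2: three sequences.} For each history $y_{<t}$, apply Lemma~\ref{lem:three} to the conditional law $\nu_t$ of $\eps_t$. Given $y$, draw the triples $\gamma_t=(\gamma_t^1,\gamma_t^2,\gamma_t^3)$ independently over $t$, each from its coupling conditioned on the realized $\eps_t$. Define
$$Y^i=\lambda y+A_\pi^{-1}(\gamma^i-\lambda\eps),\qquad i=1,2,3 .$$
Then
\begin{equation}\label{eq:avg}
Y^1+Y^2+Y^3=3\lambda y,\qquad A_\pi Y^i-\lambda c_\pi=\gamma^i+\lambda\zeta .
\end{equation}
Let $q(x)$ be the probability density proportional to $\max_{\pi'}\varphi(A_{\pi'}x-\lambda c_{\pi'})$, where $\pi'$ ranges over the finitely many values of $\pi$. Its normalizer is at most $Z_\sigma$. Let $f_t^i=q(\cdot\mid Y^i_{<t})$ be its conditional densities, and set
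$$F_t=\sum_{i=1}^3\log\frac{\varphi(\gamma_t^i)}{f_t^i(Y_t^i)} .$$
Since $q$ is comparable to a finite Gaussian mixture, these logarithms grow at most quadratically, and all expectations below are finite. By \eqref{eq:avg} and (i),
$$\sum_tF_t\le3\Big(\log Z_\sigma+\lambda^2\ip{\eps,\zeta}+\tfrac{\lambda^2}{2}\|\zeta\|^2\Big).$$
Thus \eqref{eq:goal} follows once we prove $\sum_t\E F_t\ge0$.

\emph{Step 3: one round.} Let $\cF_t$ be generated by the three sequences up to time $t$. By \eqref{eq:avg}, it determines $y_{\le t}$. Throughout this step we condition on $\cF_{t-1}$ and drop the index $t$.

The shifts $D_i=Y^i-\gamma^i$ are functions of the whole sequence $y$ and of the earlier triples. Their sum is $3\lambda\mu_t$, which is a constant under our conditioning. Given $(\eps,D)$, each $\gamma^i$ has density $p_\eps$. The conditional law $\nu'$ of $\eps$ may differ from $\nu$. Write $v_i=\sqrt{f^i}$, $u_s=u(\cdot-s)$, $w_{z,s}=w_z(\cdot-s)$, and
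$$\ell=\KL(\nu'\|\nu),\qquad K=\sum_i\E\,\KL\big(\varphi(\cdot-D_i)\,\|\,f^i\big),\qquad H=\sum_i\E\|u_{D_i}-v_i\|_{L^2}^2 .$$
Decompose
$$\log\frac{\varphi(x)}{f^i(x+D_i)}=2-2\frac{v_i(x+D_i)}{u(x)}+r_i(x).$$
Here $r_i\ge0$, because $\log s\le s-1$. Integrating against $\varphi$ gives $\sum_i\E\int r_i\varphi=K-H$, so $H\le K$. Integrating against $p_\eps=\varphi+w_\eps u\ge\varphi/3$ gives
\begin{equation}\label{eq:one}
\E F\ge H-2J+\tfrac13(K-H)\ge\tfrac13K-2J,\qquad J=\sum_i\E\ip{w_{\eps,D_i},v_i}.
\end{equation}

Let $D'$ be a copy of $D$ independent of $(\eps,D)$, and let $\Delta=D-D'$. Then $\sum_i\Delta_i=0$. Since $\|u_s-u\|^2=2(1-e^{-\|s\|^2/8})\ge\frac15\min\{1,\|s\|^2\}$, we have
\begin{equation}\label{eq:spread}
\sum_i\E\min\{1,\|\Delta_i\|^2\}\le20H .
\end{equation}
We split each term of $J$ into three:
$$\ip{w_{\eps,D_i},v_i}=\ip{w_\eps,u(\cdot+\Delta_i)}+\ip{w_{\eps,D_i}-w_{\eps,D_i'},\,v_i-u_{D_i'}}+\ip{w_{\eps,D_i'},\,v_i-u_{D_i'}}.$$

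For the first, expand $u(\cdot+\Delta_i)$ in $L^2$. The constant term vanishes because $\ip{w_\eps,u}=0$. The linear terms cancel on summing over $i$, because $\sum_i\Delta_i=0$. Second directional derivatives of $u$ have norm $\sqrt3/4$. The sum over $i$ is therefore at most $\min\{3\delta,\ \delta\sum_i\|\Delta_i\|^2\}$. By \eqref{eq:spread} its expectation is at most $60\delta H$.

For the second, (ii) gives $\|w_{\eps,D_i}-w_{\eps,D'_i}\|\le2\delta\min\{1,\|\Delta_i\|\}$. By Cauchy--Schwarz and \eqref{eq:spread}, the total contribution is at most $9\delta H$.

For the third, note that $\sum_z\nu(z)w_z=0$, since the marginals in Lemma~\ref{lem:three} are standard Gaussian. Pinsker's inequality gives $\|\sum_z\nu'(z)w_z\|\le\delta\sqrt{2\ell}$. As $D'$ is independent of $\eps$, the total contribution is at most $\delta\sqrt{2\ell}\sqrt{3H}\le\delta(\ell+\frac32H)$.

Substituting in \eqref{eq:one} and restoring the index,
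\begin{equation}\label{eq:round}
\E[F_t\mid\cF_{t-1}]\ge(\tfrac13-141\delta)K_t-2\delta\ell_t .
\end{equation}

\emph{Step 4: information about the future.} Write $\Ent$ for Shannon entropy and $Y_t=(Y_t^1,Y_t^2,Y_t^3)$. Since $Y_t$ determines $y_t$, the chain rule gives
$$\sum_t\Ent(y_t\mid y_{<t})=I(y;Y)=\sum_t\big[\Ent(y_t\mid\cF_{t-1})+I(y;Y_t\mid\cF_{t-1},y_t)\big].$$
Also $\E\ell_t=\Ent(y_t\mid y_{<t})-\Ent(y_t\mid\cF_{t-1})$. Hence
$$\sum_t\E\ell_t=\sum_tI(y;Y_t\mid\cF_{t-1},y_t).$$
By (iii), $Y_t=P(D+\xi)+\lambda(\mu_t,\mu_t,\mu_t)+\xi'$. Given $(\cF_{t-1},y_t)$, the variables $y,\xi,\xi'$ are independent. By data processing, the $t$-th term is at most $I(y;D+\xi\mid\cF_{t-1},y_t)$. Mutual information is at most the mean divergence from any fixed output law. Taking that law to be $f_t^1\otimes f_t^2\otimes f_t^3$ bounds the term by $\E K_t$.

Summing \eqref{eq:round}, we get $\sum_t\E F_t\ge(\frac13-143\delta)\sum_t\E K_t$. This is nonnegative because $\delta=24/\sigma\le0.0012$.
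\end{proof}

We turn to autoregressive strategies. Below, $\gamma$ is standard Gaussian in $\R^T$. The model $a\in\cA$ is the law of $a^{-1}\gamma$ and has density $p_a(y)=\varphi(ay)$. Define
$$\Lambda(x)=\sup_{h\in\cH,\ \|h\|_F\le1}\max\{\|hx\|,\|h^\tr x\|\},\qquad\chi(K)=\E\sup_{h\in K}\ip{\gamma,h\gamma},$$
and, with the infimum taken over probability densities,
$$R=\inf_q\sup_{b\in\cA}\E_{Y\sim p_b}\Big[\sup_{a\in\cA}\log\frac{p_a(Y)}{q(Y)}\Big].$$
The choices $q\propto\sup_ap_a$ and $q(y)=\varphi(y-\hat y)$ show that
\begin{equation}\label{eq:R}
R\le\min\{\log Z,\ \G/2\}.
\end{equation}
We use Gaussian concentration, the contraction principle, and the inequalities of Sudakov, Sudakov--Fernique and Dudley in their standard forms \cite{LT}.

\begin{lemma}\label{lem:white}
We have $\E\Lambda(\gamma)^2\lesssim L^2$, and $\E\|g\|_\op\lesssim L$ for a standard Gaussian $g\in\cH$. There is an integer $m\lesssim L^3$ such that independent copies $\gamma_1,\dots,\gamma_m$ of $\gamma$ satisfy, with probability at least $15/16$,
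$$\sum_{i\le m}\|h\gamma_i\|^2\ge\tfrac m4\|h\|_F^2\qquad\text{for all }h\in\cH .$$
\end{lemma}

\begin{proof}
We use two inequalities from \cite{Tropp}. First, for $d_1\times d_2$ matrices $B_s$ with $\|\sum B_sB_s^\tr\|,\|\sum B_s^\tr B_s\|\le v$,
$$\Pr\big(\|\textstyle\sum\gamma_sB_s\|\ge x\big)\le(d_1+d_2)e^{-x^2/2v}.$$
Second, for independent $n\times n$ matrices $0\preceq M_i\preceq bI$ with $\sum\E M_i\succeq\mu I$,
$$\Pr\big(\lambda_{\min}(\textstyle\sum M_i)\le\mu/2\big)\le ne^{-\mu/8b}.$$

Let $S$ be the shift matrix. The matrices $E_j=S^j/\sqrt{T-j}$ form an orthonormal basis of $\cH$. Both $\sum E_jE_j^\tr$ and $\sum E_j^\tr E_j$ are diagonal, with entries at most $\sum_j1/(T-j)\le L$. This gives the bound on $g$.

Let $B_s$ map $h\in\cH$ to its $s$-th column. Then $\sum B_s^\tr B_s=I$ and $\sum B_sB_s^\tr=\sum E_jE_j^\tr$. The same argument applies to rows. Hence $\Pr(\Lambda(\gamma)\ge x)\le4Te^{-x^2/2L}$, which gives the bound on $\Lambda$.

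Finally, the quadratic form $h\mapsto\|h\gamma\|^2$ has mean $I$ and norm at most $\Lambda(\gamma)^2$. Replace it by zero when $\Lambda(\gamma)^2>CL^2$. For large $C$ its mean remains at least $I/2$, and the second inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:local}
For every $r\ge1$, \ $\log Z\le\log N(r)+\sup_b\chi(K_b(r))+CL^2r^2$.
\end{lemma}

\begin{proof}
The Shtarkov integral is subadditive under unions. Consider the filters $a$ with $\rho(a,b)\le r$ for one center $b$. After the unimodular substitution $z=by$, their integral is
$$\int\sup_{h\in K_b(r)}\varphi\big((I+h)^{-1}z\big)\,dz .$$
The dual Sudakov inequality \cite[Sec.~3.3]{LT} states that a Euclidean ball of radius $r$ is covered by $\exp(Cr^2(\E\|g\|)^2/\eta^2)$ balls of radius $\eta$ in any norm $\|\cdot\|$. By Lemma~\ref{lem:white}, $K_b(r)$ therefore splits into $\exp(CL^2r^2)$ cells of operator norm diameter at most $1/10$.

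Fix a cell and an element $h_0$ of it. Let
$$M=I+\tfrac12(h_0+h_0^\tr)+h_0h_0^\tr .$$
Then $M\succeq\frac34I$ and $\det M\le e^{\operatorname{tr}M-T}\le e^{r^2}$. Substitute $z=Mx$. For $h$ in the cell and $\Delta=h-h_0$,
\begin{align*}
-\tfrac12\|(I+h)^{-1}z\|^2&\le-\ip{x,Mx}+\tfrac12\|(I+h)^\tr x\|^2\\
&=-\tfrac12\|x\|^2+\ip{x,\Delta x}+\tfrac12\|h^\tr x\|^2-\|h_0^\tr x\|^2\\
&\le-\tfrac12\|x\|^2+\ip{x,\Delta x}+\|\Delta^\tr x\|^2 .
\end{align*}
So the cell contributes at most $e^{r^2}\E e^{F(\gamma)}$, where $F(x)=\sup_\Delta\ip{x,S_\Delta x}$ and $S_\Delta=\frac12(\Delta+\Delta^\tr)+\Delta\Delta^\tr$. Since $\E\ip{\gamma,h_0\gamma}=0$,
$$\E F\le\chi(K_b(r))+4r^2\E\Lambda^2 .$$
Let $U(x)=\sup_\Delta\|S_\Delta x\|$. It is $0.11$-Lipschitz, it is at most $3r\Lambda(x)$, and $\|\nabla F\|\le2U$ almost everywhere. The Maurey--Pisier inequality \cite{Pis} states that $\E e^{F-\E F}\le\E\exp(\frac{\pi^2}{8}\|\nabla F\|^2)$ for locally Lipschitz $F$. Hence
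$$\E e^{F-\E F}\le\E e^{5U^2}\le e^{10(\E U)^2}\,\E e^{10(U-\E U)^2}\le e^{CL^2r^2}.$$
The last step uses Gaussian concentration and $10\cdot0.11^2<1/2$. Summing over cells and centers proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cover}
If $R<\infty$ and $r^2=192(R+1)$, then $\log N(r)\lesssim L^3(R+1)$ and $\sup_b\chi(K_b(r))\lesssim L^2(R+1)$.
\end{lemma}

\begin{proof}
The first claim is a Fano argument in the manner of \cite{YB}. Take $m$ from Lemma~\ref{lem:white} and $n=\lceil e^{2mR+2}\rceil$. Suppose that $\cA$ contains $n$ filters with pairwise $\rho>r$. Draw $a$ uniformly among them, observe $Y_i=a^{-1}\gamma_i$ for $i\le m$, and draw $a'$ from the posterior. Each observation has $I(a;Y_i)\le R$. They are independent given $a$, so $I(a;a')\le mR$.

For a candidate $b$, let $h=ba^{-1}-I$, $Q_b=\sum_i\|h\gamma_i\|^2$ and $M_b=\sum_i\ip{\gamma_i,h\gamma_i}$. The likelihood ratio of $b$ to $a$ is $e^{-M_b-Q_b/2}$. The posterior probability of $b$ is at most this ratio and at most $1$, hence at most its square root. Since $h$ is strictly lower triangular, $\E e^{-M_b/2-Q_b/8}=1$. Summing over $b$ gives $\E e^{Q_{a'}/8}\le n$.

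By Markov's inequality and Lemma~\ref{lem:white}, with probability at least $7/8$,
$$\|a'a^{-1}-I\|_F^2\le\frac{32\log(16n)}{m}\le r^2 .$$
The pair $(a,a')$ is exchangeable. So with probability at least $3/4$ we have $\rho(a,a')\le r$, that is, $a'=a$. Fano's inequality gives $mR\ge\frac34\log n-\log2>mR$, a contradiction. A maximal separated set thus has fewer than $n$ elements, and it is a cover.

For the second claim, let $\rho(a,b)\le r$, $h=ba^{-1}-I$ and $k=ab^{-1}-I$. Then $h=-k-hk$. With $Y=b^{-1}\gamma$,
$$\ip{\gamma,h\gamma}=\log\frac{p_a(Y)}{p_b(Y)}+\tfrac12\|k\gamma\|^2-\ip{h^\tr\gamma,k\gamma}\le\log\frac{p_a(Y)}{p_b(Y)}+\tfrac32r^2\Lambda(\gamma)^2 .$$
Finally, $\E\sup_a\log(p_a(Y)/p_b(Y))\le R$, because $\KL(p_b\|q)\ge0$ for every $q$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gauss}}]
The first inequality is Theorem~\ref{thm:sht}. The second follows from Lemmas~\ref{lem:local} and~\ref{lem:cover} and \eqref{eq:R}.

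For the converse, let $B^2=C\kappa^2\log(e\kappa T)$. Run the minimax learner on $Y/B$ clipped to $[-1,1]$, and multiply its forecasts, which lie in $[-1,1]$, by $B$. If $\max_t|Y_t|\le B$, the regret is at most $B^2\V$ by homogeneity. The complementary event has probability at most $2Te^{-B^2/2\kappa^2}$, and on it the regret is at most $\sum_t(|Y_t|+B)^2$. By Cauchy--Schwarz, it contributes at most $1$ to the expectation when $C$ is large.
\end{proof}

\begin{lemma}\label{lem:chaos}
For every bounded nonempty $K\subset\cH$, \ $L^{-3/2}w(K)\lesssim\chi(K)\lesssim L\,w(K)$.
\end{lemma}

\begin{proof}
Let $\gamma'$ be an independent copy of $\gamma$ and $\gamma_\pm=(\gamma\pm\gamma')/\sqrt2$. Jensen's inequality, followed by Sudakov--Fernique conditionally on $\gamma_-$, gives
$$\chi(K)\le\E\sup_h\big(\ip{\gamma,h\gamma}-\ip{\gamma',h\gamma'}\big)=\E\sup_h\ip{\gamma_+,(h+h^\tr)\gamma_-}\le2\,\E\Lambda\cdot w(K).$$

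For the lower bound, we first construct $O(T)$ vectors $v_k\in\R^T$ with
\begin{equation}\label{eq:frame}
\sum_kv_kv_k^\tr\preceq I,\qquad\sum_k\ip{v_k,hv_k}^2\gtrsim L^{-2}\|h\|_F^2\quad\text{for all }h\in\cH .
\end{equation}
For a length $n$ and $\omega\in\{\pi k/n:0\le k<2n\}$, write $z_\omega=c_\omega+is_\omega=(2n)^{-1/2}(e^{i\omega t})_{t\le n}$. Then $\sum_\omega(c_\omega c_\omega^\tr+s_\omega s_\omega^\tr)=I_n$. For an $n\times n$ Toeplitz matrix $B=(\beta_{t-t'})$, Parseval's identity gives
\begin{equation}\label{eq:pars}
\sum_\omega|z_\omega^*Bz_\omega|^2=\frac1{2n}\sum_{|l|<n}(n-|l|)^2\beta_l^2 .
\end{equation}
The first family consists of all $c_\omega,s_\omega$ with $n=T$. Applying \eqref{eq:pars} to $B=h+h^\tr$ shows that, over this family,
$$\sum_v\ip{v,hv}^2\gtrsim\sum_{j:\ T-j\ge T/4}(T-j)h_j^2 .$$
For each power of two $n\le T/2$ we add the family of vectors $v_\pm=\frac12(x,0,\dots,0,\pm x')$, where $x,x'\in\{c_\omega,s_\omega\}$ have length $n$ and the same $\omega$. Its outer products sum to at most $I$. If $B$ is the lower left $n\times n$ block of $h$, then $\beta_l=h_{T-n+l}$ and $\ip{v_+,hv_+}-\ip{v_-,hv_-}=\frac12\ip{x',Bx}$. By \eqref{eq:pars}, over this family,
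$$\sum_v\ip{v,hv}^2\gtrsim\sum_{j:\ n/2<T-j\le n}(T-j)h_j^2 .$$
There are at most $2L$ families, and together they account for every lag. Dividing all the vectors by $\sqrt{2L}$ gives \eqref{eq:frame}.

Write $\gamma=\sum_kg_kv_k+\gamma''$, with independent standard Gaussians $g_k$ and an independent centered Gaussian vector $\gamma''$. Let $\epsilon_k=1$ if $g_k^2$ exceeds its median and $\epsilon_k=-1$ otherwise. These are independent fair signs, and $\E[g_k^2-1\mid\epsilon_k]=c\,\epsilon_k$ for an absolute $c>0$. Since $\operatorname{tr}h=0$,
$$\E[\ip{\gamma,h\gamma}\mid\epsilon]=c\sum_k\epsilon_k\ip{v_k,hv_k}.$$
Jensen's inequality, the contraction principle, and Sudakov--Fernique with \eqref{eq:frame} now give
$$\chi(K)\gtrsim\E\sup_h\sum_k\epsilon_k\ip{v_k,hv_k}\ge\frac{\E\sup_h\sum_kg_k\ip{v_k,hv_k}}{\E\max_k|g_k|}\gtrsim L^{-3/2}w(K).\qedhere$$
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:geom}}]
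Lemmas~\ref{lem:local} and~\ref{lem:chaos} give $\log Z\lesssim L^2\Gamma$. Lemmas~\ref{lem:cover} and~\ref{lem:chaos} give $\Gamma\lesssim L^{7/2}(R+1)$. Combine these with \eqref{eq:R} and Theorem~\ref{thm:gauss}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:flat}}]
The rows of $a^{-1}$ have norm at most $\beta$, so $\kappa\le\beta$. The quantities $\rho(a,b)$ and $\|a-b\|_F$ agree within a factor $\beta$. Hence $N(\beta r)\le N_0(r)$ and $N_0(\beta r)\le N(r)$.

Since $ba^{-1}-b\tilde a^{-1}=ba^{-1}(\tilde a-a)\tilde a^{-1}$, the map $a\mapsto ba^{-1}$ distorts Frobenius distances by at most $\beta^3$ in either direction. By Sudakov--Fernique the same holds for widths. By Gaussian concentration, a set of diameter $s$ that is a union of $n$ pieces has width at most the largest width of a piece plus $Cs\sqrt{\log n}$. Therefore
$$w(K_b(\beta r))\le\beta^3\big(w_0(r)+C\beta^2r\sqrt{\log N_0(r)}\big),\qquad w_0(\beta r)\le\beta^3\sup_bw(K_b(r))+C\beta r\sqrt{\log N(r)} .$$
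This compares $\Gamma$ and $\Gamma_0$ in both directions. If $\|\theta\|_1\le1/2$ on $\Theta$, we may take $\beta=2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rates}}]
Here constants may depend on the hypotheses. On lags $j\le T/2$, the Frobenius norm is of order $\sqrt T\|\cdot\|_2$. Take $r=\sqrt T\eta$ with $\eta=T^{-1/(\alpha+2)}$. Then $r^2+\log N_0(r)\lesssim T^{\alpha/(\alpha+2)}$. Dudley's chaining, stopped at scale $T^{-1/\alpha}$, gives
$$w_0(r)\lesssim T^{1-1/\alpha}+\sqrt T\int_{T^{-1/\alpha}}^{C\eta}s^{-\alpha/2}ds .$$
So $\Gamma_0\lesssim L\max\{T^{\alpha/(\alpha+2)},T^{1-1/\alpha}\}$.

Conversely, $r^2+\log N_0(r)\gtrsim T^{\alpha/(\alpha+2)}$ for every $r$. Also, $\Theta$ contains $e^{cT}$ points separated by $T^{-1/\alpha}$ in $\ell_2$. Either $\log N_0(r)\ge cT/2$, or one ball of radius $r$ contains $e^{cT/2}$ of them. In the second case Sudakov's inequality gives $w_0(r)\gtrsim T^{1-1/\alpha}$. Now apply Theorem~\ref{thm:geom} and Corollary~\ref{cor:flat}.
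\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sep}}]
Every $\theta\in\Theta$ has $\|\theta\|_1\le m^{-1/2}\le1/2$ and $\|\theta\|_F\le m^{-1/2}$. The set is $m$-dimensional, so $w(\Theta)\le1$. Taking $r=1$ gives $\Gamma_0\le2$, and Corollary~\ref{cor:flat} gives the upper bound.

For the decoupled game, let $x$ be the periodic repetition of the Rudin--Shapiro sequence of length $m$. This is a sign sequence whose Fourier transform is bounded by $\sqrt{2m}$. The forecasts of the filters are $Xc$, where the $T\times m$ matrix $X$ satisfies
$$|X_{t,i}-X^0_{t,i}|\le\frac1T,\qquad X^0_{t,i}=\frac{t\,x_{(t-i)\bmod m}}{mT}.$$
Thus $\|X-X^0\|_F\le1/m$ and $\|X^0\|_F^2\ge T/(3m)=m^2/3$. The Fourier bound gives $\|X^0\|_\op^2\le m^{-2}(T/m)(2m)=2m$.

Let the outcomes $y$ be independent fair signs. Every learner has expected loss at least $T$. The Khintchine--Kahane inequality gives $\E\|X^\tr y\|\gtrsim\|X\|_F\gtrsim m$. Taking $c$ of norm $\eta$ in the direction of $X^\tr y$, the expected regret is at least
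$$2\eta\,\E\|X^\tr y\|-\eta^2\|X\|_\op^2 .$$
For a small absolute $\eta>0$ this is $\gtrsim m=T^{1/3}$.
\end{proof}

\end{document}
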